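# STRICT CONVEXITY AND EXACT RATES FOR A HYBRID METHOD FOR EQUILIBRIUM PROBLEMS, VARIATIONAL INEQUALITIES AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Muu proposed a hybrid extragradient-Armijo method for a system made of a pseudomonotone equilibrium problem, a monotone variational inequality and a semigroup fixed point problem. We show that, in finite dimension, their convergence theorem holds on a given feasible set if and only if the set is strictly convex. On every other set the method can converge to a non-solution, however the subgradients are chosen. For strongly pseudomonotone Lipschitz-type bifunctions and bounded subgradients, the error is $O(n^{-1/10})$ and the best error up to step $n$ is $O(n^{-1/5})$. A single problem in $\mathbb R^3$ attains both orders.

*2020 Mathematics Subject Classification:* 65K15, 90C33, 47J25.

*Key words and phrases:* equilibrium problem, hybrid method, Armijo linesearch, strict convexity, lower bound.

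## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given $f:C\times C\to\mathbb R$, $A:C\to\mathcal H$ and a nonexpansive semigroup $\{T(s):s\ge0\}$ on $C$, we look for $p\in C$ with

$$f(p,y)\ge0\quad\forall y\in C,\tag{1}$$
$$\langle Ap,y-p\rangle\ge0\quad\forall y\in C,\tag{2}$$
$$T(s)p=p\quad\forall s\ge0.\tag{3}$$

The solution set of this system is denoted by $\Omega$.

The hybrid method goes back to Haugazeau [2]. It was developed for nonexpansive semigroups in [5] and combined with the extragradient method [3] in [4]. Armijo cuts were used for variational inequalities in [8] and for equilibrium problems in [10], [11]. Thuy and Muu [9] joined these tools in one algorithm for (1)–(3), and their Theorem 3.1 asserts convergence to $P_\Omega(x^0)$. They take the boundedness of subgradients from [11], where $f$ is given on an open set containing $C$. In [9], however, $f$ is given only on $C\times C$, and its subgradients may blow up at the boundary.

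We determine how far that theorem extends in finite dimension: it holds exactly on the strictly convex sets. On any other $C$, and for any allowed parameters, we construct a strongly monotone problem on which no choice of subgradients leads to the solution. Either (2) or (3) is enough to cause the failure. When (2) is used, $f$ can have any prescribed concave modulus of continuity weaker than a Lipschitz one.

We then ask how fast the method is under favourable assumptions. No rate is given in [9]. The closest result we know is due to Pang [6]. He proved the error bound $O(n^{-1/2})$ for Haugazeau's method under linear regularity, and gave slow examples, one of which alternates between two half-spaces. For the method of [9], with a strongly pseudomonotone Lipschitz-type $f$ and bounded subgradients, we find that the exact worst-case exponents are $1/10$ for the last iterate and $1/5$ for the best one.

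Section 2 contains the tools and the algorithm. The characterization is proved in Section 3 and the rates in Section 4.

## 2. Preliminaries

We call $C$ *strictly convex* if the open segment between any two distinct points of $C$ lies in its relative interior $\operatorname{ri}C$. Equivalently, every relative boundary point is extreme. The bifunction $f$ is *strongly monotone* if $f(x,y)+f(y,x)\le-\rho\|x-y\|^2$ for some $\rho>0$. Subdifferentials are taken relative to $C$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We call $f$ *$\omega$-continuous* if, on each bounded subset of $C\times C$, a multiple of $\omega$ is a modulus of continuity for $f$.

The data are *admissible* if $\Omega\ne\emptyset$ and

- $(A_0)$ $A$ is monotone and $L$-Lipschitz;
- $(A_1)$ $f(x,x)=0$;
- $(A_2)$ $f(x,y)\ge0$ implies $f(y,x)\le0$;
- $(A_3)$ $f$ is continuous on $C\times C$;
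- $(A_4)$ each $f(x,\cdot)$ is convex and subdifferentiable at every point of $C$.

These are the assumptions of [9], whose condition $(A_5)$ follows from $(A_3)$. As is well known, they make $\Omega$ closed and convex.

**Lemma 2.1** ([3]; see [9, (12)–(13)]). *Assume $(A_0)$. If $p$ solves (2), $u\in C$, $\lambda>0$, $v=P_C(u-\lambda Au)$ and $\tilde v=P_C(u-\lambda Av)$, then*
$$\|\tilde v-p\|^2\le\|u-p\|^2-(1-\lambda L)\big(\|u-v\|^2+\|v-\tilde v\|^2\big).$$

**Lemma 2.2** ([7]). *For a nonexpansive semigroup on a bounded closed convex set $B$, put $\bar T_sx=\frac1s\int_0^sT(t)x\,dt$. For each $h\ge0$, $\sup_{x\in B}\|T(h)\bar T_sx-\bar T_sx\|\to0$ as $s\to\infty$.*

The next lemma is a form of Haugazeau's formula [1], [2].

**Lemma 2.3.** *Let $e\ne0$, and let $q'$ be the point of least norm in*
$$\{x:\ \langle q,x-q\rangle\ge0,\ \langle e,x-q\rangle\ge\tfrac12\|e\|^2\}.$$
*If $q$ is a nonnegative multiple of $e$, then $q'=q+e/2$. If $q\neq0$ makes an angle $\phi\in(0,\pi/2]$ with $e$, then $q'=\theta_0q+\theta e$, where $0\le\theta_0\le1$ and*
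$$\theta=\min\Big\{\frac1{2\sin^2\phi},\ \frac12+\frac{\langle q,e\rangle}{\|e\|^2}\Big\},\qquad \|q'\|^2\le\|q\|^2+\frac{\|e\|^2}{4\sin^2\phi}.$$

*Proof.* The first case is clear. In the second, call the two entries of the minimum $\theta_1,\theta_2$, and put $k=\langle q,e\rangle/\|q\|^2$. The point $(1-\theta_1k)q+\theta_1e$ lies on both hyperplanes, and its squared norm equals the stated bound. If $k\le2\sin^2\phi$, its coefficients are nonnegative, so it is $q'$; in this case $\theta_1\le\theta_2$. Otherwise $\theta_2<\theta_1$. The least-norm point $\theta_2e$ of the second half-space then belongs to the first, since $\theta_2k=k/2+\cos^2\phi>1$. □

**Algorithm 2.4** ([9, Algorithm 2.6]). Fix $\beta>0$, $\sigma\in(0,\beta/2)$, $\gamma\in(0,1)$ and sequences
$$\mu_n\in[\underline\mu,1]\subset(0,1],\qquad \lambda_n\in[\underline\lambda,\bar\lambda]\subset\big(0,1/(\sqrt2L)\big),\qquad 0<s_n\to\infty.$$
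Start from $x^0\in C$, and write $\hat x^n=P_Cx^n$ and $T_n=\bar T_{s_n}$.

1. Compute $y^n=\operatorname{argmin}\{f(\hat x^n,y)+\frac\beta2\|y-\hat x^n\|^2:y\in C\}$ and $d^n=\hat x^n-y^n$.
2. If $d^n=0$, put $u^n=\hat x^n$. Otherwise let $t_n$ be the first of $\gamma,\gamma^2,\dots$ for which $\bar z^n=\hat x^n-t_nd^n$ satisfies
$$f(\bar z^n,y^n)\le-\sigma\|d^n\|^2.\tag{4}$$
Choose $w^n\in\partial_2f(\bar z^n,\bar z^n)$, and put $V_n=\{x:\langle w^n,x-\bar z^n\rangle\le0\}$ and $u^n=P_{C\cap V_n}\hat x^n$.
3. Compute
$$v^n=P_C(u^n-\lambda_nAu^n),\qquad \tilde v^n=P_C(u^n-\lambda_nAv^n),$$
$$z^n=(1-\mu_n)\hat x^n+\mu_nT_n\tilde v^n,\qquad x^{n+1}=P_{H_n\cap W_n}x^0,$$
where $H_n=\{x:\|z^n-x\|\le\|x^n-x\|\}$ and $W_n=\{x:\langle x^n-x,x^0-x^n\rangle\ge0\}$.

In [9] the first two steps use $x^n$ itself, which is meaningful only while $x^n\in C$. We use $\hat x^n$ so that the method is always defined. In all our examples $x^n\in C$, so they apply to the algorithm as printed.

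A *run* is a sequence $\{x^n\}$ produced by some choice of the $w^n$. With $q=x^n-x^0$ and $e=z^n-x^n$, the point $q'$ of Lemma 2.3 is $x^{n+1}-x^0$.

## 3. Convergence Results

**Theorem 3.1.** *Let $\dim\mathcal H<\infty$. Fix the parameters of Algorithm 2.4 and a modulus $\omega$ with $\omega(s)/s\to\infty$ as $s\downarrow0$. The following are equivalent.*

(i) *$C$ is strictly convex.*

(ii) *For all admissible data and all $x^0\in C$, every run converges to $P_\Omega(x^0)$.*

(iii) *For all admissible data with $f$ strongly monotone and $\omega$-continuous, $A$ constant and $T(s)\equiv I$, and all $x^0\in C$, some run converges to $P_\Omega(x^0)$.*

(iv) *For all admissible data with $f$ strongly monotone and $A=0$, and all $x^0\in C$, some run converges to $P_\Omega(x^0)$.*

*Moreover, let $x^*$ be a non-extreme point of the relative boundary of $C$. Each of the classes in (iii) and (iv) contains data with $x^*\notin\Omega$ for which, from a suitable $x^0$, every run stays in $C$ and converges to $x^*$.*

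*Proof.* Clearly (ii) implies (iii) and (iv). It remains to prove that (i) implies (ii), and the last assertion.

**Step 1.** We derive estimates that hold for every $C$ in any Hilbert space. Let $p=P_\Omega(x^0)$, $D=\|x^0-p\|$ and $\Delta_n=D^2-\|x^n-x^0\|^2$. The optimality of $y^n$ gives
$$f(\hat x^n,y)-f(\hat x^n,y^n)\ge\beta\langle d^n,y-y^n\rangle\qquad\forall y\in C.\tag{5}$$
In particular $f(\hat x^n,y^n)\le-\beta\|d^n\|^2$, so the linesearch terminates by $(A_3)$. If $d^n\ne0$, then $\sigma\|d^n\|^2\le-f(\bar z^n,y^n)\le(1-t_n)\langle w^n,d^n\rangle$. As $u^n\in V_n$, we obtain
$$\langle w^n,d^n\rangle\ge\sigma\|d^n\|^2,\qquad\langle w^n,\hat x^n-u^n\rangle\ge\sigma t_n\|d^n\|^2.\tag{6}$$

Since $\langle w^n,p-\bar z^n\rangle\le f(\bar z^n,p)\le0$, we have $p\in V_n$. Put
$$S_n=\|x^n-\hat x^n\|^2+\|\hat x^n-u^n\|^2+\|u^n-v^n\|^2+\|v^n-\tilde v^n\|^2.$$
The projection inequality, Lemma 2.1 with $1-\lambda_nL>1/4$, and the nonexpansiveness of $T_n$ give $\|z^n-p\|^2\le\|x^n-p\|^2-\underline\mu S_n/4$. Thus $p\in H_n$ and
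$$S_n\le(8/\underline\mu)\,\|x^n-p\|\,\|z^n-x^n\|.\tag{7}$$
By induction $p\in W_n$ as well. From this and $x^{n+1}\in H_n\cap W_n$,
$$\|x^n-p\|^2\le\Delta_n\le2D\|x^n-p\|,\qquad\|z^n-x^n\|^2\le4(\Delta_n-\Delta_{n+1}).\tag{8}$$
Hence $z^n-x^n\to0$ and $S_n\to0$.

**Step 2.** We show that (i) implies (ii). Suppose that $x^n\to\bar x$ along a subsequence, which we refine without changing notation. Then $\hat x^n,u^n,v^n$ and $T_n\tilde v^n$ also tend to $\bar x\in C$. We may assume $\lambda_n\to\lambda>0$, so $\bar x=P_C(\bar x-\lambda A\bar x)$ solves (2). Lemma 2.2, applied to the invariant set $\{x\in C:\|x-p\|\le D\}$, shows that $\bar x$ solves (3).

By compactness there is $c$ with $f(\hat x^n,y)\ge-c$ whenever $y\in C$ and $\|y-\hat x^n\|\le1$. If $\|d^n\|\ge1$, convexity gives $-c\|d^n\|\le f(\hat x^n,y^n)\le-\beta\|d^n\|^2$. So $\{y^n\}$ is bounded, and we may assume $y^n\to\bar y$.

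Suppose $\bar y\ne\bar x$. Since $f(\bar x,\bar y)\le-\beta\|\bar x-\bar y\|^2$, some fixed power of $\gamma$ passes (4) for all large $n$. We may therefore assume $t_n=t\in(0,1)$. By (i),
$$\bar z^n\to(1-t)\bar x+t\bar y\in\operatorname{ri}C.$$
For large $n$, the set $C$ thus contains a relative ball of fixed radius about $\bar z^n$, on which $f(\bar z^n,\cdot)$ is uniformly bounded. Consequently the components of $w^n$ parallel to the affine hull of $C$ are bounded. As $\hat x^n-u^n\to0$, this contradicts (6).

Hence $\bar y=\bar x$, and (5) shows that $\bar x$ solves (1). Now $\bar x\in\Omega$ and $\|\bar x-x^0\|\le D$, so $\bar x=p$. This proves (ii).

**Step 3.** We prepare the counterexamples. All our bifunctions have the form
$$f(x,y)=\beta\big[\langle x-Yx,y-x\rangle+g(y)-g(x)\big].\tag{9}$$
Here $g\ge0$ is convex, continuous and subdifferentiable on $C$. The map $Y:C\to C$ is continuous, has a fixed point $p$, and satisfies
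$$g(Yx)=0,\qquad\langle Yx-Yy,x-y\rangle\le\tfrac12\|x-y\|^2.$$
Then $f$ is strongly monotone, $(A_1)$–$(A_4)$ hold, and $p$ is the only solution of (1).

If $x^n\in C$, then $y^n$ minimizes $g(y)+\frac12\|y-Yx^n\|^2$, so $y^n=Yx^n$. The first trial point $\bar z=x^n-\gamma d^n$ is accepted whenever
$$(1-\gamma)\langle\bar z-Y\bar z,d^n\rangle+g(\bar z)\ge\tfrac12\|d^n\|^2.\tag{10}$$
In that case $w^n/\beta\in\bar z-Y\bar z+\partial g(\bar z)$. For any positive multiple $w$ of $w^n$,
$$P_{V_n}x^n=x^n-\tau w,\qquad\tau=\gamma\langle w,d^n\rangle/\|w\|^2>0.\tag{11}$$

Now let $x^*$ be as in the theorem. Components of $w^n$ orthogonal to the affine hull of $C$ do not affect the run. So we may assume $x^*=0$ and $\operatorname{int}C\ne\emptyset$. Let $e_1$ be the unit direction of a segment in $C$ with midpoint $0$, and let $K\ne\mathcal H$ be the closed cone generated by $C$.

The centres of the closed unit balls contained in $K$ form a nonempty closed convex set. It does not contain $0$, and it is stable under addition of elements of $K$. Its least-norm point, normalized, is therefore a unit vector $e_2\in\operatorname{int}K$ with $\langle e_2,k\rangle\ge0$ on $K$. It follows that $e_2\perp e_1$ and that a positive multiple of $e_2$ lies in $\operatorname{int}C$.

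For $x\in\mathcal H$ write $\xi=\langle x,e_1\rangle$ and $\eta=\langle x,e_2\rangle$, so that $\eta\ge0$ on $C$. We denote $\xi e_1+\eta e_2$ by $(\xi,\eta)$. Dilations preserve the algorithm and our classes of data, once $f$, $A$ and $T$ are rescaled. We may thus assume that
$$R=\{(\xi,\eta):|\xi|\le2,\ 0\le\eta\le2\}\subset C$$
and that the points of $R$ with $\eta>0$ are interior to $C$. Put $p=(-1,0)$ and $Q=3/(1-\gamma)$.

**Step 4.** We construct the example in class (iii). Let $A\equiv e_2/\underline\lambda$ and $T(s)\equiv I$. Then $p$ solves (2) and (3). Moreover, $u^n=(\xi,\eta)\in R$ with $\eta\le1$ gives $\tilde v^n=(\xi,0)$.

Put $M=4(Q+5)$, and for $\zeta\in\mathbb R$, $\eta\ge0$ define
$$h(\zeta,\eta)=\max\Big\{0,\ \sup_{0<r\le2}\big[2r\zeta-r^2-\min\{M\eta/r,\omega(\eta)\}\big]\Big\}.$$
As a function of $\eta$, the inner minimum is a modulus dominated by $\omega$. Hence $h$ is convex and
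$$|h(\zeta,\eta)-h(\zeta',\eta')|\le4|\zeta-\zeta'|+\omega(|\eta-\eta'|).$$
For $\zeta\le0$ we have $h=0$. At $(\zeta,0)$ with $\zeta>0$, the vector $(2r,-M/r)$ with $r=\min\{\zeta,2\}$ is a subgradient. So $h$ is subdifferentiable on the whole closed half-plane.

For $0<\zeta\le1$, let $\eta_0(\zeta)\in(0,1]$ be maximal such that
$$2M\eta/\zeta<\omega(\eta)<\zeta^2/4\qquad\text{for }0<\eta<\eta_0(\zeta).$$
The function $\eta_0$ is nondecreasing. At such a point $(\zeta,\eta)$, the term with $r=\zeta$ exceeds $3\zeta^2/4$, while the terms with $|r-\zeta|\ge\zeta/2$ do not. Nearby, $h$ is therefore the maximum of the affine functions with gradients $(2r,-M/r)$, $r\in[\zeta/2,3\zeta/2]$. Thus
$$\partial h(\zeta,\eta)\subset[\zeta,3\zeta]\times\Big[-\frac{2M}{\zeta},-\frac{2M}{3\zeta}\Big].\tag{12}$$

Define
$$\varphi(\xi)=\frac12\int_0^{\min\{\xi_+,1\}}\eta_0((1-\gamma)r)\,dr,$$
$$Yx=(-1,\varphi(\xi)),\qquad g(x)=Q(\xi+1)_++h(\xi+\gamma,\eta).$$
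The function $\varphi$ is $\frac12$-Lipschitz with values in $[0,\frac12]$. The requirements of Step 3 hold, $f$ is $\omega$-continuous, and $\Omega=\{p\}$.

Start from $x^0=(1,0)$, and suppose $x^n=(\xi,0)$ with $0<\xi\le1$. Put $\zeta=(1-\gamma)\xi$. Then
$$d^n=(1+\xi,-\varphi(\xi)),\qquad\bar z=(\zeta-\gamma,\gamma\varphi(\xi))\in\operatorname{int}C.$$
The left side of (10) is at least $-\frac14+3$, and $\|d^n\|^2\le\frac{17}4$, so $t_n=\gamma$. Since $0<\gamma\varphi(\xi)<\eta_0(\zeta)$, (12) applies. Every possible $w=w^n/\beta$ has the form $(w_1,-w_2)$ with
$$Q\le w_1\le Q+5,\qquad \frac M{2\zeta}\le w_2\le\frac{3M}\zeta.$$
By (6), $\sigma/\beta\le\langle w,d^n\rangle\le2w_1$. With a constant $c>0$, (11) now gives
$$c\xi^2\le\tau w_1\le\frac{2w_1^2}{w_2^2}\le\frac{\xi^2}2,\qquad 0<\tau w_2\le\frac{2w_1}{w_2}\le1.$$
So $P_{V_n}x^n=(\xi-\tau w_1,\tau w_2)$ lies in $R$ and equals $u^n$. It follows that $z^n=(\xi-\mu_n\tau w_1,0)$, and Lemma 2.3 gives $x^{n+1}=(\xi-\mu_n\tau w_1/2,0)$.

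By induction $x^n=(\xi_n,0)$ with $0<\xi_{n+1}\le\xi_n-c\underline\mu\xi_n^2/2$. Every run therefore converges to $0\ne p$.

**Step 5.** We construct the example in class (iv). Let $A=0$, $s_*=\inf s_n>0$ and $\Sigma=\{(\xi,0):|\xi|\le2\}$. Let $T(s)$ move $x$ towards $P_\Sigma x$ by the distance $\min\{s/s_*,\operatorname{dist}(x,\Sigma)\}$. This defines a semigroup on $C$ with fixed point set $\Sigma$. Each $T(s)$ is nonexpansive, being the proximal mapping of $(s/s_*)\operatorname{dist}(\cdot,\Sigma)$. On $R$,
$$T_n(\xi,\eta)=(\xi,E_n(\eta)),\qquad 0<E_n(\eta)\le\eta^2/2\quad(\eta>0),$$
with $E_n$ continuous. Put $Yx=(-1-\min\{\xi_+,1\}^{1/5},0)$.

We first prescribe a run $x^n=(\xi_n,\xi_n)$ and then define $g$. Below, $\xi_0>0$ is sufficiently small, and $o(1)$ refers to $\xi_0\to0$, uniformly in $n$ and in the parameter $\chi$.

Given $\xi_n=\xi\in(0,\xi_0]$, put $r_n=(1-\gamma)\xi-\gamma\xi^{1/5}$. With $t_n=\gamma$,
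$$d^n=(1+\xi+\xi^{1/5},\xi),\qquad\bar z^n=(r_n-\gamma,(1-\gamma)\xi),\qquad Y\bar z^n=p.$$
For $\chi\in[\frac12,2]$ consider $w=(w_1,-w_2)$, where
$$w_1=1-\gamma+Q+3r_n,\qquad w_2=w_1\sqrt{\gamma/(\chi\xi)}.$$
Formula (11) gives $u^n=(\xi-\tau w_1,\xi+\tau w_2)\in R$, with
$$\tau w_1=\chi\xi(1+o(1)),\qquad(\xi+\tau w_2)^2=\gamma\chi\xi(1+o(1)).$$
The continuous function $\chi\mapsto\xi-\tau w_1-E_n(\xi+\tau w_2)$ is positive at $\frac12$ and negative at $2$. Choose a zero. Then $T_nu^n=(E,E)$ with $0<E\le\frac23\xi$, and Lemma 2.3 gives
$$x^{n+1}=(\xi_{n+1},\xi_{n+1}),\qquad0<\xi_{n+1}\le(1-\underline\mu/6)\xi_n.\tag{13}$$
Record the number $M_n=w_2+(1-\gamma)\xi_n=O(\xi_n^{-1/2})$.

Set $r_\infty=M_\infty=0$, and for $k\in\{0,1,\dots,\infty\}$ define
$$\ell_k(x)=Q(\xi+1)-1+2r_k(\xi+\gamma)-r_k^2,\qquad g(x)=\max\Big\{0,\ \sup_k\big[\ell_k(x)-M_k\eta\big]\Big\}.$$
As a function of $(\xi,\eta)$, $g$ is finite, convex and lower semicontinuous for $\eta\ge0$. It is continuous at $\eta=0$ too, because $g(\xi,\eta)\le g(\xi,0)$ and $g(\cdot,0)$ is Lipschitz. At $\eta=0$ the supremum is attained, since $\{r_k\}$ is compact. So $g$ is subdifferentiable everywhere on $C$. Finally $g(Yx)=0$, because $\ell_k(Yx)\le-1+4|r_k|<0$.

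It remains to check that this $g$ produces the prescribed run. By (13), $|r_k-r_n|\ge c\,\xi_n^{1/5}$ for all $k\ne n$, where $c>0$ depends only on $\gamma$ and $\underline\mu$. Hence
$$\ell_n(\bar z^n)-M_n(1-\gamma)\xi_n-\ell_k(\bar z^n)=(r_n-r_k)^2-M_n(1-\gamma)\xi_n\ge\tfrac12c^2\xi_n^{2/5}.$$
The $\ell_k$ have a common Lipschitz constant, and $g(\bar z^n)=2+o(1)$. Thus $g=\ell_n-M_n\eta$ near the interior point $\bar z^n$. Inequality (10) holds, and the only available subgradient is the prescribed one, $w^n=\beta w$. By (13) the run converges to $0$, whereas $\Omega=\{p\}$. □

**Remark 3.2.** Step 2 uses (i) only to bound $w^n$. If $f$ is Lipschitz on bounded sets, its least-norm subgradients are bounded on bounded sets. The run that uses them then converges on every finite-dimensional $C$. So the condition $\omega(s)/s\to\infty$ cannot be dropped.

In both counterexamples $u^n-x^n\to0$, while $y^n$ and $x^n$ have different limits. This is the point at which Step 7 of the proof in [9] fails.

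## 4. A Special Case and an Illustrative Example

We now add three assumptions, with positive constants $\rho,\Lambda,M$:

- $(B_1)$ $f(x,y)\ge0$ implies $f(y,x)\le-\rho\|x-y\|^2$ (strong pseudomonotonicity);
- $(B_2)$ $|f(x,y)+f(y,z)-f(x,z)|\le\Lambda\|x-y\|\,\|y-z\|$ (a Lipschitz-type condition);
- $(B_3)$ $\|w^n\|\le M$ along the run.

The first two hold for $f(x,y)=\langle Fx,y-x\rangle+g(y)-g(x)$ whenever $F$ is strongly monotone and Lipschitz.

**Theorem 4.1.** *Let $C$ be any nonempty closed convex subset of a real Hilbert space. For admissible data and a run satisfying $(B_1)$–$(B_3)$, we have $\Omega=\{p\}$ and*
$$\|x^n-p\|=O(n^{-1/10}),\qquad\min_{n\le k\le2n}\|x^k-p\|=O(n^{-1/5}).$$

*Proof.* Uniqueness follows from $(B_1)$. The symbol $\lesssim$ will hide constants independent of $n$. For $z=\hat x^n-td^n$ with $0<t<1$, (5) and $(B_2)$ give
$$f(z,y^n)\le-(1-t)(\beta-\Lambda t)\|d^n\|^2.$$
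So (4) holds for $t\le\beta/(2\beta+2\Lambda)$, and $t_n$ is bounded away from zero. By (6) and $(B_3)$, $\|d^n\|^2\lesssim\|\hat x^n-u^n\|$.

Next, (5), $(B_1)$ and $(B_2)$ yield
$$-\rho\|y^n-p\|^2\ge f(y^n,p)\ge-(\beta+\Lambda)\|d^n\|\,\|y^n-p\|.$$
Thus $\|\hat x^n-p\|\lesssim\|d^n\|$. Since $\|x^n-\hat x^n\|\le D$, we obtain $\|x^n-p\|^4\lesssim S_n$. By (7) and (8),
$$\Delta_n^6\lesssim\|x^n-p\|^6\lesssim\Delta_n-\Delta_{n+1}.\tag{14}$$

We treat this recursion as the quadratic one is treated in [6]. As long as $\Delta_{n+1}>0$,
$$\Delta_{n+1}^{-5}-\Delta_n^{-5}\ge5\Delta_n^{-6}(\Delta_n-\Delta_{n+1})\gtrsim1.$$
Hence $\Delta_n=O(n^{-1/5})$, and (8) gives the first estimate. Summing (14) gives $\sum_{k=n}^{2n}\|x^k-p\|^6=O(n^{-1/5})$, which proves the second. □

Neither exponent can be improved, even if the constants may depend on the problem.

**Theorem 4.2.** *For any parameters of Algorithm 2.4 there are admissible data on a half-space of $\mathbb R^3$ and a starting point with the following properties. The bifunction is strongly monotone and satisfies $(B_2)$, $A$ is constant, and $T(s)\equiv I$. Every run in which each $w^n$ is a limit of gradients of $f(\bar z^n,\cdot)$, at interior points tending to $\bar z^n$, satisfies $(B_3)$ and*
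$$0<\liminf_{n\to\infty}n^{1/5}\|x^n-p\|<\infty,\qquad0<\limsup_{n\to\infty}n^{1/10}\|x^n-p\|<\infty.$$

*Proof.* The run will zigzag slowly towards $p$. At a sequence of distances $r$ from $p$, it will be thrown out to a distance of order $\sqrt r$.

**Step 1.** We define the data. Write $x=(a,b,\eta)$ and take
$$C=\{\eta\ge0\},\qquad A\equiv(0,0,1/\underline\lambda),\qquad x^0=(1,0,0).$$
Put $Q=15/(1-\gamma)^2$, $\delta=10^{-4}$ and $K=\sqrt{(Q+1)(Q+2)/\delta}$. Let $r_j=\vartheta^j$ for $j\ge1$, where $\vartheta\in(0,\frac14)$ is chosen in Step 3. Define
$$G_\pm(x)=\tfrac Q2\big(a\pm\tfrac45b\big)^2-K\eta,\qquad G_j(x)=Q\big(r_ja-\tfrac12r_j^2+2r_j^3\big)+r_j^{3/2}b,$$
$$G=\max\{0,G_+,G_-,\sup\nolimits_jG_j\}.$$
Then $G$ is finite and convex on $\mathbb R^3$, and $G\ge0=G(0)$. Take $f$ from (9) with $Y=0$ and $g(x)=(1-\gamma)^2G(x/(1-\gamma))$. We have $p=0$, and $(B_2)$ holds with $\Lambda=\beta$. Runs of the stated kind exist because $g$ is locally Lipschitz.

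We shall prove by induction that
$$x^n=(a,b,0)\ne0,\qquad|b|\le\tfrac9{10}(1-a).\tag{15}$$
Assume (15) for some $n$. Then $\Delta_n=2a-a^2-b^2$, and (8) gives $a^2+b^2\le a$. In particular $0<a\le1$ and $|b|\le\frac12$. The quantity
$$\Psi_n=\Delta_n-|b|^{5/2}\qquad\text{satisfies}\qquad a/4\le\Psi_n\le\min\{2a,1\}.\tag{16}$$

Put $\ell=a+\frac45|b|$. We have $y^n=0$, $d^n=x^n$ and $g((1-\gamma)x^n)\ge\frac{15}2\ell^2$, so (10) gives $t_n=\gamma$. Since $G(x^n)>0$ and $G_j\to0$ locally uniformly, $G$ is a finite maximum of smooth functions near $x^n$. Hence
$$w^n=\beta(1-\gamma)w,\qquad w=x^n+\nabla G_\bullet(x^n),$$
for a piece $G_\bullet$ that is active at $x^n$. These vectors are uniformly bounded.

The point in (11) has norm at most $\|x^n\|\le1$ and a nonnegative third coordinate. It is therefore $u^n$, and the extragradient step sets its third coordinate to zero. Thus
$$e:=z^n-x^n=-\mu_n\tau(w_1,w_2,0),\qquad q:=x^n-x^0=(a-1,b,0).$$
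We call step $n$ *slow* if it uses $G_\pm$, and *fast of type $j$* if it uses $G_j$. The coordinates of $x^{n+1}$ are marked by primes.

**Step 2.** We estimate a slow step. Let $\varsigma=\pm1$ be the sign used, so that $\varsigma b=|b|$. Then
$$w=\big(a+Q\ell,\ \varsigma(|b|+\tfrac45Q\ell),\ -K\big),\qquad\langle w,x^n\rangle\le(Q+2)\ell^2.$$
Since $Q\ge15$,
$$e=-\alpha(1,\varsigma\kappa,0),\qquad\tfrac34\le\kappa\le\tfrac9{10},\qquad0<\alpha\le\delta\ell^3.$$
By (15), $0\le\langle q,e\rangle\le\alpha\|q\|\le\frac45\|q\|\,\|e\|$. Lemma 2.3 gives $q'=\theta_0q+\theta e$ with $\theta_0\in[0,1]$ and $\theta\in[\frac12,\frac32]$, also when $q=0$. Both $q$ and $e$ lie in the convex cone $\{(X,Z,0):|Z|\le-\frac9{10}X\}$, so the inequality in (15) persists. The lemma also gives
$$\Delta_n-\Delta_{n+1}\le2\alpha^2,\qquad|b'|\le\max\{|b|-\tfrac38\alpha,\ \tfrac32\alpha\}.$$

If $|b|\ge a^2$, then $\alpha\le8\delta|b|^{3/2}$. Hence $|b'|\le|b|-\frac38\alpha$, and
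$$|b|^{5/2}-|b'|^{5/2}\ge\tfrac38\alpha|b|^{3/2}\ge2\alpha^2.$$
If $|b|<a^2$, then $\alpha\le8\delta a^3$ and $|b'|^{5/2}\le|b|^{5/2}+3\alpha^2$. Hence $\Psi_n-\Psi_{n+1}\le5\alpha^2\le320\delta^2(4\Psi_n)^6$.

So every slow step satisfies
$$\Psi_{n+1}\ge\Psi_n-\tfrac12\Psi_n^6>0,\qquad\text{and}\quad\Psi_{n+1}\ge\Psi_n\ \text{ if }|b|\ge a^2.\tag{17}$$
In particular $x^{n+1}\ne0$.

**Step 3.** We estimate a fast step of type $j$. With $r=r_j$, we have at $x^n$
$$\max\{G_+,G_-\}-G_j=\tfrac Q2(a-r)^2+\tfrac{4Q}5a|b|+\tfrac{8Q}{25}b^2-r^{3/2}b-2Qr^3.\tag{18}$$
This expression is nonpositive, and $\frac{8Q}{25}b^2-r^{3/2}b\ge-r^3$. For small $r$ it follows that $a=r+O(r^{3/2})$ and $b=O(r^2)$. All implied constants in this step depend only on $\gamma$ and $\underline\mu$.

Now $w=(a+Qr,\,b+r^{3/2},\,0)$ and $\tau\asymp1$. So $\|e\|\asymp r$, and the second coordinate of $e$ has size $\asymp r^{3/2}$. As $q=(-1+O(r),O(r^2),0)$, the angle between $q$ and $e$ is $\asymp r^{1/2}$. Both entries of the minimum in Lemma 2.3 are then $\asymp1/r$. Therefore
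$$\|x^{n+1}\|\ge|b'|\ge c_0\sqrt{r_j}\tag{19}$$
for some $c_0=c_0(\gamma,\underline\mu)>0$. The vector $e$ again lies in the cone of Step 2, which completes the induction for (15). Also $a'\ge b'^2\ge c_0^2r_j$.

Fix $\vartheta\le c_0^2/16$ so small that these estimates, and $a\le\frac32r$, hold for all $r\le\vartheta$. By (16), a fast step of type $j$ satisfies
$$\Psi_n\le3r_j,\qquad\Psi_{n+1}\ge4r_{j+1}.\tag{20}$$

**Step 4.** We prove the first lower bound. The run satisfies $(B_3)$, so Theorem 4.1 shows that both limits in the statement are finite and that $\Psi_n\to0$.

Let $n_j$ be the first index with $\Psi_{n_j}\le3r_j$. Since $\Psi_0=1$, there is a last index $k<n_j$ with $\Psi_k\ge4r_j$. By (20), a fast step before $n_j$ has type less than $j$ and ends with $\Psi\ge4r_j$. So the steps $k,\dots,n_j-1$ are slow. By (17), $\Psi_k<8r_j$, and each of these steps lowers $\Psi$ by at most $(8r_j)^6$. Consequently
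$$\Psi_n\le3r_j\quad\Longrightarrow\quad n\ge8^{-6}r_j^{-5}.\tag{21}$$
As $r_{j+1}=\vartheta r_j$, this gives $\|x^n\|\ge\Psi_n/2\ge c\,n^{-1/5}$ for $n\ge1$, with some $c>0$.

**Step 5.** We prove the second lower bound. For each $j$ choose $n$ with $\Psi_n\ge2r_j>\Psi_{n+1}$, and suppose that this step is slow. By (17), $|b|<a^2$ and $\Psi_n=2r_j+O(r_j^6)$. Since $\Psi_n=2a+O(a^2)$ and $a\le4\Psi_n$, we get $a=r_j+O(r_j^2)$.

The right side of (18) is then at most $-\frac65Qr_j^3+O(r_j^{7/2})$, which is negative for large $j$. So neither $G_+$ nor $G_-$ is active, a contradiction. For large $j$ the chosen step is therefore fast. As every $\Psi_n$ is positive, there are infinitely many fast steps. At each of them, (19)–(21) give $\|x^{n+1}\|\ge c_0\,8^{-3/5}n^{-1/10}$. □

**Conclusion.** In finite dimension, the convergence theorem of [9] is valid exactly on strictly convex feasible sets. Thus it holds on balls and fails on boxes and simplices of dimension at least two. Under $(B_1)$–$(B_3)$ the method converges on every feasible set, with exact worst-case orders $n^{-1/10}$ for the last iterate and $n^{-1/5}$ for the best one. We have not characterized the feasible sets on which the theorem holds in infinite dimension.
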